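# Global Inertial-Only Estimation and Tracking for Tethered Aerial Robots under Sharp Excitation Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an underactuated aerial robot, in the plane or in space, whose center of mass is tied to the ground by a massless rigid link and whose only sensors are an accelerometer and a gyroscope. We design an observer that converges globally, at a prescribed exponential rate, along every bounded motion satisfying an explicit excitation condition. It needs neither the link length nor the sign of the link force, and that force may vanish identically. For motions with bounded derivatives, the condition is necessary for uniform estimation with a linear perturbation gain, and in the plane it only asks that the link keep moving.

We also design a controller that does not know the mass, the inertia or the length. After an open-loop start-up, it brings the unperturbed system from every initial state, in a prescribed time, onto any bounded smooth reference for link direction and link force whose required thrust stays away from zero. Small perturbations cause at most proportional errors, unless the reference approaches a force-free motion on a great circle for arbitrarily long times. In that case no controller has this property. In space, all results hold up to the unobservable rotation about the vertical.

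## I. Introduction

A tether restricts the motion of an aerial robot, and this restriction carries information. It can make the state observable from the onboard inertial sensors alone, which is impossible in drag-free free flight.

The authors of [2] used this idea to stabilize a vehicle on a taut cable under a quasi-static assumption. Tognon and Franchi [1] removed that assumption for a planar vehicle with known parameters, tied by a cable or a bar. Their main result combines a high gain observer with feedback linearization to track the link elevation and the link force exponentially. It excludes zero thrust and zero link force, and it assumes that the sign of the link force is known. The sign is selected by comparing two observers, without a convergence proof. Unknown parameters are left as an open problem.

Later works treat state feedback with a taut cable [3], geometric control in space [4], and observer-based control in space with additional sensors [5], [6]. Kalman filters for tether-based localization are given in [7], [8]. To our knowledge, [1] remains the strongest proved result that uses only the two inertial sensors.

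The closest technique comes from range-aided navigation, where quadratic outputs are made linear by adding states [9]–[11]. We use this augmentation, in the form given in [11]. That work treats a free vehicle with a measured range, under a sufficient excitation condition on the second derivative of its acceleration. We exploit the boundedness of the tethered position, together with the link force, to obtain first-order conditions that are also necessary.

We improve the main result of [1] in four respects.

1. *Global observation, also in space.* One observer converges from every initial estimate along bounded, excited motions, without the length or the sign of the force (Theorem 1).
2. *Zero link force.* A nonzero force, regarded in [1] as structurally necessary, is not needed.
3. *Every initial state, with unknown parameters.* A start-up maneuver and a planned transfer give exact tracking of smooth references with nonvanishing thrust. Tracking is robust to small perturbations when the reference is excited (Theorem 2).
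4. *Sharpness.* If errors are to be at most proportional to perturbations, no other estimator or controller can do without the excitation conditions, even if it knows all parameters (Theorem 3).

Sec. II gives the model and the problem. Secs. III and IV treat planning and state feedback. Sec. V contains the observer, the closed loop and the converse results, and Sec. VI concludes.

## II. Dynamic Model and Control Problem

Let $n\in\{2,3\}$, and let $e$ be the last canonical vector of $\mathbb R^n$, pointing up. The link has length $l$ and unit direction $d$, and $\Pi=I-dd^T$. The vehicle has mass $m$, inertia $J\succ0$, attitude $R\in SO(n)$ and angular velocity $\omega$. Its inputs are the thrust $f$ and the torque $\tau$. With $F=fRe$, the dynamics are

$$
ml\ddot d=F-mge-f_Ld+w_F,\qquad \dot R=R[\omega],\qquad J\dot\omega=\tau-\omega\times J\omega+w_\tau, \tag{1}
$$

where $[\omega]$ is the skew-symmetric matrix associated with $\omega$. The link force can have either sign, and $|d|=1$ gives

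$$
f_L=ml|\dot d|^2+d\cdot(F+w_F-mge). \tag{2}
$$

The measurements are

$$
a=R^T(l\ddot d+ge)+w_a,\qquad \omega_m=\omega+w_\omega . \tag{3}
$$

For $n=2$, the quantities $\omega,\tau,J$ and all cross products are scalars, and $\omega\times J\omega$ is absent.

We call the measurable signal $w=(w_F,w_\tau,w_a,w_\omega)$ the *perturbation*. A motion is *nominal* if $w=0$. Up to conventions, the nominal planar model is that of [1]. The *record* of a motion is $(f,\tau,a,\omega_m)$.

A *vertical rotation* is a $Z\in SO(n)$ with $Ze=e$, so $Z=I$ in the plane. A constant vertical rotation of a motion leaves its record unchanged.

A *reference* is a unit vector $d^r\in C^4$ and a scalar $f^r\in C^2$ on $[0,\infty)$, bounded together with these derivatives. Parameters $(m,l,J)$ are *admissible* for it if

$$
\inf_t|ml\ddot d^r+mge+f^rd^r|>0 .
$$

**Problem.** Using only the record, and up to a vertical rotation, achieve the following.

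*Objective 1:* estimate the state from any initial guess.

*Objective 2:* let $(d,f_L)$ track $(d^r,f^r)$ from any initial state, for unknown admissible parameters.

We fix a rate $\kappa>0$. An *envelope* is a function $\epsilon(t)=\epsilon_1e^{-\kappa(t-t_0)}+\epsilon_2$ with $\epsilon_1,\epsilon_2\ge0$. It satisfies $\epsilon(s)\le e^{\kappa(t-s)}\epsilon(t)$ for $s\le t$. Hence a linear system with decay rate larger than $\kappa$ has state $O(\epsilon)$ whenever its input and initial state are $O(\epsilon)$. The constants $K$ and those in $O(\cdot)$ depend only on the data fixed in each statement.

## III. Differential Flatness and Planning

Along nominal motions,

$$
ml\ddot d=\Pi(F-mge)-ml|\dot d|^2d,\qquad F=ml\ddot d+mge+f_Ld. \tag{4}
$$

Equations (2), (4) and their first derivatives give a diffeomorphism between

$$
X=(d,\dot d,F,\dot F)\quad\text{and}\quad(d,\dot d,\ddot d,d^{(3)},f_L,\dot f_L).
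$$

This is the flatness property of [1], [5]. We use it to avoid zero thrust.

Fix $0<T_1<T_2$. A *plan* is a pair $(d^*,f^*)\in C^4\times C^2$ on $[T_1,\infty)$, with $|d^*|=1$, that equals the reference for $t\ge T_2$. It determines $F^*$ and $X^*$ through (4). Its *cost* is

$$
\|d^*\|_{C^4}+\|f^*\|_{C^2}+\sup_t 1/|F^*|.
$$

**Lemma 1.** *For all admissible parameters and every $X_1$ with nonzero thrust vector, there is a plan of finite cost with $X^*(T_1)=X_1$. The infimum of the cost is bounded on compact sets of such data.*

*Proof.* Choose a $C^4$ curve $d^*$ on the sphere that has the required derivatives at $T_1$, joins $d^r$ at $T_2$, and rests at a nonvertical direction on an intermediate interval $I$. The component of $F^*$ tangent to the sphere depends only on $d^*$, and it is nonzero on $I$.

The radial component $r=d^*\cdot F^*$ can be assigned freely through $f^*$, subject to its values and derivatives at the two ends. If the prescribed value of $r$ at an end is zero, the tangential component is nonzero near that end, because $F^*\ne0$ there. Choose $r$ to vanish only in such neighborhoods and in $I$, where it may change sign. Then $F^*$ never vanishes, and the cost is finite.

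For nearby data, modify $d^*$ (in a chart) and $f^*$ near $T_1$ by small polynomials times a cutoff. This changes the cost little, so its infimum is locally bounded. ∎

The planner may return any plan whose cost is at most twice the infimum.

## IV. State-Feedback Control

We use the dynamic feedback linearization of [1], [5], in a chart that moves with the plan. Take the extended state $x=(d,\dot d,R,\omega,f,\dot f)$ and the input $u=(\ddot f,\tau)$.

Let the columns of $N(t)$ be an orthonormal basis of $d^*(t)^\perp$, propagated by $\dot N=-d^*\dot d^{*T}N$. Set $\chi=N^Td$ and $\tilde f=f_L-f^*$. The nominal model gives

$$
ml\chi^{(4)}=N^T\Pi\ddot F+\cdots,\qquad \ddot{\tilde f}=d\cdot\ddot F+\cdots,\qquad \ddot F=R(\ddot fe+f[J^{-1}\tau]e)+\cdots, \tag{5}
$$

where the omitted terms do not contain $u$.

If $d\cdot d^*>0$, then $N^T$ is injective on $d^\perp$. If also $f>0$, the affine map from $u$ to $(\chi^{(4)},\ddot{\tilde f},\dot\omega_3)$ is therefore invertible. Here and below, $\omega_3$ is omitted when $n=2$. We define $u=\Gamma(t,x)$ by

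$$
\left(\tfrac{d}{dt}+2\kappa\right)^4\chi=0,\qquad \left(\tfrac{d}{dt}+2\kappa\right)^2\tilde f=0,\qquad \dot\omega_3=-\omega_3. \tag{6}
$$

**Lemma 2.** *Fix $M$ and a compact set of parameters. There is $r_0>0$ such that the following holds, uniformly over plans of cost at most $M$, in the tube*

$$
f>0,\qquad |X-X^*|\le r_0,\qquad |\omega_3|\le M.
$$

*The state is bounded, $f$ is bounded away from zero, and $\Gamma$ is bounded and Lipschitz in $x$. If a trajectory starts with $|X-X^*|=O(\epsilon)$ and obeys the nominal closed-loop equations up to an additive error $O(\epsilon)$, then $|X-X^*|=O(\epsilon)$ and $\dot\omega_3=-\omega_3+O(\epsilon)$ while it stays in the tube.*

*Proof.* For small $r_0$, both $f=|F|$ and $d\cdot d^*$ are bounded away from zero. The identity $\dot F=R(\dot fe+f[\omega]e)$ bounds the rest of the state. The map $\Gamma$ and the vector

$$
\tilde x=(\chi,\dot\chi,\ddot\chi,\chi^{(3)},\tilde f,\dot{\tilde f})
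$$

are smooth functions of $x$, the parameters, $N$ and the derivatives of the plan. All these arguments range in compact sets.

By flatness, $X\mapsto\tilde x$ is a diffeomorphism near $X^*$ that vanishes at $X^*$. So $|\tilde x|$ and $|X-X^*|$ are uniformly comparable. Finally, $\tilde x$ and $\omega_3$ obey the linear system (6) with an input $O(\epsilon)$. ∎

## V. Observer and Measurement-Feedback Control

### A. State/Output Transformations

Integrate the gyroscope by $\dot Q=Q[\omega_m]$, from any initial value in $SO(n)$. The unknown rotation $S=QR^T$ satisfies

$$
\dot S=Q[w_\omega]Q^TS, \tag{7}
$$

so it is constant along nominal motions. Define the unknown vectors

$$
p=lSd,\qquad v=lS\dot d,\qquad \gamma=gSe,
$$

and the known signals

$$
\alpha=Qa,\qquad y=Q(fe/m-a).
$$

Nominally $y=f_LSd/m$. Recovering the link direction by normalizing $y$, as in [1], causes both the singularity and the sign ambiguity. We use instead the identities $y\times p=0$ and $p\cdot v=0$.

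To make the second identity linear, add the states

$$
s_0=p\cdot v,\qquad s_1=|v|^2-p\cdot\gamma,\qquad s_2=-3v\cdot\gamma,\qquad s_3=3|\gamma|^2 .
$$

Nominally, $z=(p,v,\gamma,s_0,\dots,s_3)\in\mathbb R^{3n+4}$ obeys

$$
\begin{gathered}
\dot p=v,\qquad \dot v=\alpha-\gamma,\qquad \dot\gamma=0,\\
\dot s_0=s_1+\alpha\cdot p,\qquad \dot s_1=s_2+2\alpha\cdot v,\qquad \dot s_2=s_3-3\alpha\cdot\gamma,\qquad \dot s_3=0 .
\end{gathered} \tag{8}
$$

We write this system as $\dot z=A(t)z+b(t)$.

Prior information enters through a *hint*: a vector $h(t)$ whose body-frame value $R^Th$ is known and whose *defect* $|h|-h\cdot d$ is small. Then $c=Sh$ is known, and $c\cdot p=l|c|$ when the defect is zero. We need three hints.

- With no prior information, $h=0$.
- If the sign of $f_L$ is known, as for a cable, take $R^Th=\pm(fe/m-a)$ with that sign. Then $h=|f_L|d/m+O(|w|)$.
- During tracking, the planned direction gives a hint close to $d$ (Sec. V-E).

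The output map and its known nominal value are

$$
C(t)z=(s_0,\ y\times p,\ c\cdot p),\qquad o(t)=(0,\ 0,\ l|c|). \tag{9}
$$

### B. Observability

The excitation condition is that, for some $T,\mu>0$ and every window of length $T$,

$$
\int_t^{t+T}G\,ds\succeq\mu I,\qquad G=\dot d\dot d^T+f_L^2\,\Pi+hh^T. \tag{10}
$$

We call it (C0) for $h=0$, (C1) for $h=|f_L|d/m$, and (C2) for $h=d$.

A pair $(d,f_L)$ on $[0,\infty)$ is *regular* if $\dot d,\ddot d,d^{(3)},f_L,\dot f_L$ are bounded. Its *limit motions* $(\bar d,\bar f)$ are the limits of $(d,f_L)(t_k+\cdot)$, with $t_k\to\infty$, in $C^2\times C^0$ on compact subsets of $\mathbb R$. A limit motion is *force-free* if $\bar f\equiv0$, and *at rest* if $\bar d$ is constant.

**Proposition 1.** *A regular pair violates one of the three conditions if and only if it has a limit motion of the corresponding type below. A link at rest counts as lying on a great circle.*

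| Condition | $n=2$ | $n=3$ |
|---|---|---|
| (C0) | at rest | at rest, or force-free on a circle |
| (C1) | force-free and at rest | force-free on a circle |
| (C2) | force-free and at rest | force-free on a great circle |

*Proof.* If (10) fails, there are windows $[t_k-k,t_k+k]$ and unit vectors $\xi_k$ with $\int\xi_k^TG\xi_k\le1/k$. The Arzelà–Ascoli theorem gives a limit motion, with hint $\bar h$, and a unit vector $\xi$ such that

$$
\xi\cdot\bar d\equiv c_0\ \text{(a constant)},\qquad \bar f\,\bar\Pi\xi\equiv0,\qquad \bar h\cdot\xi\equiv0. \tag{11}
$$

Conversely, (10) passes to limit motions and excludes (11).

Suppose that $\bar f\neq0$ at some instant. Then $\bar d=\pm\xi$ there, so $c_0=\pm1$ and $\bar d\equiv\pm\xi$. This solves (11) for (C0) only.

If $\bar f\equiv0$, then (11) says that $\bar d$ stays in an affine hyperplane, which for (C2) must contain the origin. For $n=2$ this forces $\bar d$ to be constant. ∎

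The main step is that the $n\times n$ condition (10) makes the whole augmented system observable. We use Markov's inequality [16]: on an interval of length $L$, a polynomial $q$ of degree at most $k$ satisfies $\max|\dot q|\le 2k^2\max|q|/L$. By projection it also holds for vector polynomials.

**Lemma 3.** *Let $|d|=1$, let $\dot d,\ddot d,f_L,h$ be bounded, and let (10) hold. Build $A$ and $C$ from*

$$
\alpha=S(l\ddot d+ge),\qquad y=f_LSd/m,\qquad c=Sh,
$$

*with $S$ constant. There are $L$ and $K$, depending only on the bounds, the parameters, $T$ and $\mu$, such that on every window of length $L$, every solution of $\dot{\tilde z}=A\tilde z$ satisfies*

$$
\max|\tilde z|\le K\|C\tilde z\|_{L^2}.
$$

*Proof.* We may take $S=I$ and the window $[0,L]$, with $L\ge T$ to be chosen. By (8),

$$
\tilde z=(\delta,\dot\delta,-\ddot\delta,\varsigma_0,\dots,\varsigma_3),
$$

where $\delta$ is a vector polynomial of degree at most two and

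$$
\dot\varsigma_0=\varsigma_1+\alpha\cdot\delta,\quad \dot\varsigma_1=\varsigma_2+2\alpha\cdot\dot\delta,\quad \dot\varsigma_2=\varsigma_3+3\alpha\cdot\ddot\delta,\quad \dot\varsigma_3=0.
$$

Define

$$
\begin{aligned}
\pi_0&=\varsigma_0-v\cdot\delta-p\cdot\dot\delta, &
\pi_1&=\varsigma_1-2v\cdot\dot\delta+\gamma\cdot\delta-p\cdot\ddot\delta,\\
\pi_2&=\varsigma_2+3\gamma\cdot\dot\delta-3v\cdot\ddot\delta, &
\pi_3&=\varsigma_3+6\gamma\cdot\ddot\delta .
\end{aligned} \tag{12}
$$

Differentiation gives $\dot\pi_i=\pi_{i+1}$ for $i\le2$, and $\dot\pi_3=0$. Hence

$$
\varsigma_0=\tfrac{d}{dt}(p\cdot\delta)+\pi_0,\qquad \pi_0\ \text{a polynomial of degree at most three}. \tag{13}
$$

Put $D=\max|\delta|$ and $Y=\|C\tilde z\|_{L^2}$. Since $|p|=l$, integrating (13) bounds the quartic $\int_0^t\pi_0$ by $\sqrt L\,Y+2lD$. Markov's inequality gives

$$
|\dot\delta|\le 8D/L,\qquad |\pi_0|\le32(\sqrt L\,Y+2lD)/L. \tag{14}
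$$

From $v\cdot\delta=\varsigma_0-\pi_0-p\cdot\dot\delta$ we obtain

$$
\|v\cdot\delta\|_{L^2}\le33Y+72lD/\sqrt L.
$$

Since $\delta^TG\delta=(v\cdot\delta)^2/l^2+m^2|y\times\delta|^2+(c\cdot\delta)^2$, it follows that

$$
\|G^{1/2}\delta\|_{L^2}\le(33/l+m+1)Y+72D/\sqrt L .
$$

For a lower bound, take a subwindow of length $T$ containing a point where $|\delta|=D$. On it $\delta$ varies by at most $8TD/L$. With $\bar G=\sup\|G\|$, condition (10) gives

$$
\|G^{1/2}\delta\|_{L^2}\ge\sqrt\mu\,D-8T\sqrt{T\bar G}\,D/L .
$$

Choose $L$ so that $72/\sqrt L+8T\sqrt{T\bar G}/L\le\sqrt\mu/2$. Then $D\le KY$. By (14) and Markov's inequality, $\delta$, $\pi_0$ and all their derivatives are $O(Y)$. Finally, (12) bounds the $\varsigma_i$. ∎

### C. Observer Design and Observation of the Original State

We apply the Kalman-like observer with forgetting of [13], in information form:

$$
\begin{aligned}
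\dot P&=-2\kappa P-A^TP-PA+C^TC,\\
\dot\zeta&=-2\kappa\zeta-A^T\zeta+Pb+C^To,\qquad \hat z=P^{-1}\zeta .
\end{aligned} \tag{15}
$$

It uses $m$ only through $y$, and $l$ only when there is a hint. It does not use $J$ or $\dot f$.

The position, velocity and upward gravity vectors in the body frame are $Q^Tp$, $Q^Tv$ and $Q^T\gamma$, and $l=|p|$. Thus $z$ and the gyroscope reading determine the length, and the original state up to a vertical rotation.

**Theorem 1.** *Fix $T,\mu,M>0$ and a compact set of parameters. There are $K,\epsilon_0>0$ with the following property. Consider a motion on $[t_0,t_1)$, with $t_1\le\infty$, that satisfies $|\dot d|,|f|,|h|\le M$ and (10). Suppose that an envelope $\epsilon\le\epsilon_0$ bounds the perturbation, the defect of the hint, and the errors in the parameter values that the observer uses. If $M^{-1}I\preceq P(t_0)\preceq MI$, then for every initial estimate*

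$$
|\hat z(t)-z(t)|\le K\left(e^{-\kappa(t-t_0)}|\hat z(t_0)-z(t_0)|+\epsilon(t)\right). \tag{16}
$$

*Moreover, $K^{-1}I\preceq P\preceq KI$.*

*Proof.* By (1)–(3), the signals $f_L,\ddot d,z,A,C$ are bounded. Group the state as $(\gamma,s_3)$, $(v,s_2)$, $(p,s_1)$, $s_0$. In (8), the derivative of each group depends only on the preceding group. So the transition matrix of $A$ satisfies

$$
\|\Phi(s,t)\|\le K(1+|t-s|)^3.
$$

The solution of the first equation in (15) is

$$
P(t)=e^{-2\kappa(t-t_0)}\Phi(t_0,t)^TP(t_0)\Phi(t_0,t)+\int_{t_0}^te^{-2\kappa(t-s)}\Phi(s,t)^TC^TC\,\Phi(s,t)\,ds. \tag{17}
$$

This bounds $P$ from above.

Take $L$ from Lemma 3. For $t\le t_0+L$, the first term of (17) bounds $P$ from below. For later $t$, (7) shows that on $[t-L,t]$ the signals $\alpha,y,c$ differ by $O(\epsilon_0)$ from those of Lemma 3 with $S$ frozen at $S(t)$. By Gronwall's inequality, the two observability Gramians on this window also differ by $O(\epsilon_0)$. For small $\epsilon_0$, Lemma 3 therefore bounds the integral in (17) from below.

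For the perturbed motion, $\dot z=Az+b+O(\epsilon)$ and $o=Cz+O(\epsilon)$. Hence $\eta=\zeta-Pz=P(\hat z-z)$ satisfies

$$
\dot\eta=-(2\kappa I+A^T)\eta+O(\epsilon).
$$

The transition matrix of this system is $e^{-2\kappa(t-s)}\Phi(s,t)^T$, which gives (16). ∎

Condition (10) was used only to bound $P$ from below. For the first two hints, $P$ depends only on the record and the known sign. Thus (16) also holds for every other motion with the same record that obeys the same bounds.

### D. Initialization and Parameter Identification

A rest reference violates (C0), so the controller must create some motion of its own. We give one explicit input that works for all states and all parameters. Such inputs are called universal [14].

On $[0,T_1]$, let the two or four components of $u=(\ddot f,\tau)$ be

$$
u_i(t)=|\sin(6\pi t/T_1)|^{i/5},\qquad f(0)=1,\quad \dot f(0)=0,\quad Q(0)=I . \tag{18}
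$$

Any positive amplitudes would serve equally well. At $T_1$, solve three linear least-squares problems in $L^2(0,T_1)$, in this order.

1. Find the solution $\hat z$ of (8) that minimizes $\|\hat s_0\|$, and set $\hat l=|\hat p(T_1)|$.
2. Fit $\hat m$ to $m\,\alpha\times\hat p=(fQe)\times\hat p$.
3. Fit a symmetric $\hat J$ to $J(\omega_m(t)-\omega_m(0))+\int_0^t\omega_m\times J\omega_m=\int_0^t\tau$.

**Lemma 4.** *For all parameters and initial states, these problems have unique solutions along the nominal motion, and they return $z,l,m,J$ exactly. On compact sets of parameters and initial states, a sufficiently small perturbation causes errors $O(\sup|w|)$.*

*Proof.* The motion exists on $[0,T_1]$, because $|J\omega|$ and $|\dot d|$ grow at bounded rates. Its extended state is $C^1$, and $f\ge1$. The true values make all residuals zero, so it suffices to prove uniqueness.

Let $t_j=jT_1/6$ for $j=1,\dots,5$. The input has the following property:

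(∗) If $r(t)$ is a Lipschitz row vector and $ru$ is Lipschitz near $t_j$, then $r(t_j)=0$.

Indeed, $r(t_j)u(t)=O(|t-t_j|)$ in that case, whereas the components of $u$ vanish at $t_j$ with distinct orders smaller than one.

Differentiating (4) twice and using (5) gives

$$
d^{(4)}=\Pi Bu+(\text{a Lipschitz function}), \tag{19}
$$

where $B$ is Lipschitz and has rank $n$. Since $\Pi B\ne0$, property (∗) shows that $d$ is not $C^\infty$ near any $t_j$.

*State.* The difference of two exact solutions has $\varsigma_0\equiv0$. Express its component $\delta$ in the world frame. By (13), $q=d\cdot\delta$ is a polynomial of degree at most four.

Differentiating $q$ four times and using (19) shows that $\delta^T\Pi Bu$ is Lipschitz. By (∗), $\Pi\delta=0$ at every $t_j$. Now

$$
|\Pi\delta|^2=|\delta|^2-q^2
$$

is a polynomial of degree at most eight, nonnegative on $[0,T_1]$, with five interior zeros. Each zero is at least double, so the polynomial vanishes and $\delta=qd$.

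If $q\not\equiv0$, then $q(t_j)\ne0$ for some $j$. Thus $d=\delta/q$ is smooth near $t_j$, a contradiction. Hence $\delta\equiv0$, and (12), (13) give $\varsigma_i\equiv0$ for all $i$.

*Mass.* If $\alpha\times p\equiv0$, then $\Pi F\equiv0$. By (4), $d$ solves the free pendulum equation and is smooth, again a contradiction.

*Inertia.* The difference $\tilde J$ of two exact solutions satisfies $\tilde J\dot\omega=-\omega\times\tilde J\omega$. So $\tilde JJ^{-1}\tau$ is Lipschitz, and (∗) gives $\tilde J=0$.

*Perturbations.* The three nominal normal matrices are invertible and depend continuously on the parameters and the initial state. They are therefore uniformly invertible on compact sets. By Gronwall's inequality, a perturbation changes the motion and the record by $O(\sup|w|)$. The same then holds for each of the three solutions in turn. ∎

### E. Closed-Loop System Stability with State Observation

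For $t\ge T_1$, the planner, $\Gamma$ and (15) use the identified parameters. We align the gyroscope frame with the vertical by a complementary filter [15]:

$$
\dot U=2\kappa(e\hat\nu^T-\hat\nu e^T)U,\qquad \hat\nu=U\hat\gamma/g,\qquad U\in SO(n). \tag{20}
$$

The estimated state, the hint and the input are

$$
\begin{gathered}
\hat d=U\hat p/|\hat p|,\qquad \hat x=\left(\hat d,\ (I-\hat d\hat d^T)U\hat v/|\hat p|,\ UQ,\ \omega_m,\ f,\ \dot f\right),\\
c=U^Td^*,\qquad u=\Gamma(t,\hat x).
\end{gathered} \tag{21}
$$

At $T_1$, set $P=I$ and $\zeta=\hat z(T_1)$, choose $U$ with $U\hat\gamma=|\hat\gamma|e$, and plan from $\hat x(T_1)$. This completes the controller. It depends only on $g,\kappa,T_1,T_2$ and the reference.

For the analysis, set $E=US$ and $x_E=(Ed,E\dot d,ER,\omega,f,\dot f)$. Let $X_E$ be the value of $X$ at $x_E$, and define

$$
V=|X_E-X^*|+|\hat z-z|+|Ee-e| .
$$

**Proposition 2.** *Fix $T,\mu,M$ and a compact set of parameters. There are $K,\epsilon_0>0$ with the following property. Let the plan have cost at most $M$ and satisfy (C2) with constants $T,\mu$. Let a positive envelope $\epsilon\le\epsilon_0$ bound the perturbation and the parameter errors. Suppose that at some $t_0\ge T_1$*

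$$
f>0,\qquad |\omega|\le M,\qquad M^{-1}I\preceq P\preceq MI,\qquad V\le\epsilon .
$$

*Then the solution exists for all $t\ge t_0$, and $V+\|\dot E\|+|f_L-f^*|\le K\epsilon$.*

*Proof.* Let $[t_0,t_1)$ be the maximal interval on which the solution exists with $V<\sqrt\epsilon$ and $|\omega_3|<M+1$. For small $\epsilon_0$, both $x_E$ and $\hat x$ stay there in the tube of Lemma 2, taken with $M+2$ in place of $M$. With $\nu=Ee$, equations (2), (7) and (20) give

$$
|f_L-f^*|=O(V+\epsilon),\qquad \dot E=2\kappa(e\nu^T-\nu e^T)E+O(|\hat z-z|+\epsilon). \tag{22}
$$

*Observer.* The hint is $h=E^Td^*$. Its defect is quadratic in the tracking error:

$$
|h|-h\cdot d=\tfrac12|Ed-d^*|^2\le\epsilon/2.
$$

Let $G^*$ be the matrix in (C2) for the plan. Then $EGE^T=G^*+O(\sqrt{\epsilon_0})$, and $\dot E=O(\sqrt{\epsilon_0})$ by (22). So the true motion satisfies (10) with $\mu/2$. Theorem 1 gives $|\hat z-z|=O(\epsilon)$.

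*Vertical.* For $\theta=|\nu-e|$, equation (22) gives

$$
\tfrac12\tfrac{d}{dt}\theta^2=-\kappa(1+e\cdot\nu)\theta^2+O(\epsilon)\theta .
$$

Since $e\cdot\nu\ge1/2$, we get $\theta=O(\epsilon)$, and then $\dot E=O(\epsilon)$.

*Tracking.* We now have $\hat x-x_E=O(\epsilon)$. Hence $x_E$ obeys the nominal closed loop of Sec. IV, with the identified parameters, up to an error $O(\epsilon)$. Lemma 2 gives $|X_E-X^*|=O(\epsilon)$ and $|\omega_3|\le M+O(\epsilon_0)$.

None of these constants depends on $t_1$. For small $\epsilon_0$ we thus have $V\le\sqrt\epsilon/2$ and $|\omega_3|\le M+1/2$. All variables also stay in a compact set on which the closed loop is defined. Therefore $t_1=\infty$. ∎

With exact parameters and $w=0$, the choice $\epsilon=V(t_0)e^{-\kappa(t-t_0)}$ shows that the tracking phase is locally exponentially stable at rate $\kappa$.

**Theorem 2.** *Fix a reference and $0<T_1<T_2$, and apply the above controller.*

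*(a) For all admissible parameters and every initial state of the robot, the nominal closed loop has bounded inputs and positive thrust. There is a constant vertical rotation $Z$ such that $Zd=d^r$ and $f_L=f^r$ for all $t\ge T_2$.*

*(b) Suppose that the reference satisfies (C2). For every compact set of admissible parameters and initial states, there are $K,\epsilon_0>0$ such that, whenever $\sup|w|\le\epsilon_0$,*

$$
|Zd-d^r|+|f_L-f^r|+\|\dot Z\|\le K\sup|w|\qquad\text{for almost all }t\ge T_2, \tag{23}
$$

*for some absolutely continuous vertical rotation $Z(t)$.*

*Proof.* (a) By Lemma 4, the estimates at $T_1$ are exact. So $E(T_1)e=e$, and Lemma 1 gives a plan with $X^*(T_1)=X_E(T_1)$.

Consider the trajectory on which $E$ is constant, $\hat z=z$, and $x_E$ follows the plan under $\Gamma$. Its hint has zero defect, so $\zeta=Pz$ solves (15). Also, $P$ remains positive definite by (17). This trajectory therefore solves the closed-loop equations, and it is the only solution because they are locally Lipschitz. Take $Z=E$. Lemma 2 gives the claims about the inputs.

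(b) By Lemma 4, the parameter errors and $V(T_1)$ are $O(\sup|w|)$. Admissibility is an open condition, so for small $\epsilon_0$ the planning data lie in a compact set covered by Lemma 1. The costs of the plans are thus uniformly bounded.

Every plan satisfies (C2) with the constant $\mu$ of the reference and window length $T+T_2$. If $w=0$, use (a). Otherwise apply Proposition 2 with a constant envelope proportional to $\sup|w|$.

Let $Z$ be $E$ followed by the smallest rotation taking $Ee$ to $e$. Then $Z$ is vertical, and both $Z-E$ and $\dot Z$ are $O(\sup|w|)$. This gives (23). ∎

### F. Necessity of the Excitation Conditions

Take a nominal motion, any unit vector $d'\in C^2$ and any continuous scalar $f_L'$. Then $(d',R,\omega)$, with link force $f_L'$, is a motion with the same parameters and the *same record*, under the perturbation

$$
w_F=ml(\ddot d'-\ddot d)+f_L'd'-f_Ld,\qquad w_a=lR^T(\ddot d-\ddot d'),\qquad w_\tau=w_\omega=0. \tag{24}
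$$

We call it a *twin* of the nominal motion.

**Theorem 3.** *(a) Let a regular nominal motion violate (C0). For every $\lambda>0$ there is $\rho\in(0,1]$ such that, on arbitrarily long intervals, the motion has twins with*

$$
|d'-d|\ge\rho,\qquad |w|\le\lambda\rho,\qquad |\dot d'|\le\sup|\dot d|+1 .
$$

*If $f_L\ge0$ and (C1) is violated, the twins can be chosen with $f_L'\ge0$.*

*(b) Let a reference violate (C2). Then no controller that is a causal function of the record guarantees (23) for all sufficiently small perturbations, even for one known parameter value and one known initial state.*

Part (a) is the converse of Theorem 1. Suppose an estimator, started at any $t_0$, bounded its error in $R^Td$ by $\beta(t-t_0)+K\sup|w|$, with $\beta\to0$, on the motion and its twins. It returns the same estimate for both, so $\rho\le2\beta(L)+K\lambda\rho$ for arbitrarily large $L$. This is false when $\lambda<1/K$.

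*Proof.* (a) Take $t_k$, $\xi$ and $c_0$ as in (11). On $[t_k,t_k+L]$ set

$$
d'=\frac{d+s\xi}{|d+s\xi|}.
$$

Suppose first that $c_0\ne0$, and choose $s=-2c_0$. Then $|\bar d+s\xi|\equiv1$, so $d'-d\to s\xi$ in $C^2$ as $k\to\infty$. If $\bar f\equiv0$, take $f_L'=0$. Otherwise $\bar d\equiv\pm\xi$, so $d'+d\to0$, and we take $f_L'=-f_L$. In both cases (24) tends to zero, and $\rho=|c_0|$ works.

If $c_0=0$, then $\bar f\equiv0$. Take $f_L'=0$ and a small $s>0$. Now $d'(t_k+\cdot)\to(\bar d+s\xi)/\sqrt{1+s^2}$ in $C^2$. For large $k$ this gives $|d'-d|\ge s/2$ and $|w|\le Ks^2$, with $K$ independent of $s$ and $L$. Choose $s\le\lambda/(2K)$ and $\rho=s/2$.

The bound on $\dot d'$ follows from the $C^2$ convergence. When (C1) fails, $\bar f\equiv0$, so $f_L'=0$.

(b) Suppose that such a controller exists. By (23) with $w=0$, its nominal motion is a constant vertical rotation of the reference for $t\ge T_2$. By Proposition 1, this motion has a limit with $\bar f\equiv0$ and $\xi\cdot\bar d\equiv0$. If $\bar d$ rests at a nonvertical direction, choose $\xi\perp\bar d$ with $\xi\cdot e\ne0$.

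Let $\psi$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. For small $s>0$, define a twin by $f_L'=f_L$ and

$$
d'=\frac{d+s\psi(s(t-t_k))\xi}{|d+s\psi(s(t-t_k))\xi|}.
$$

For large $k$ it has the same initial state and the same record, so it is a closed-loop motion. The limit of $d'(t_k+t)$ differs from $\bar d(t)+s\psi(st)\xi$ by $O(s^2)$ in $C^2$. By (24), the perturbation is $O(s^2)$ for large $k$.

Fix two times $t',t''$. Applying (23) to the twin, we obtain for every small $s$ a vertical rotation $Z_s$ such that

$$
\bar d(t)+s\xi=Z_s\bar d(t)+O(s^2),\qquad t\in\{t',t''\}. \tag{25}
$$

The vertical component of (25) forces $\xi\cdot e=0$, which excludes rest at a nonvertical direction. Rest at a vertical direction is excluded too, because then $Z_s\bar d=\bar d$.

So $n=3$, and $\bar d$ moves in the vertical plane $\xi^\perp$. Let $\xi'$ be a horizontal unit vector in that plane, and choose $t',t''$ with $\xi'\cdot\bar d(t')\ne\xi'\cdot\bar d(t'')$. The component of (25) along $\xi$ reads

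$$
s=(\xi\cdot Z_s\xi')\,(\xi'\cdot\bar d(t))+O(s^2).
$$

Subtracting the two equations gives $\xi\cdot Z_s\xi'=O(s^2)$. Hence $s=O(s^2)$, a contradiction. ∎

### G. Discussion on the Proposed Method

*1) Zero link force.* A force of known sign that stays away from zero, as in [1], satisfies (C1). A planar motion with elevation $\sin t$ satisfies (C0) for every bounded force, including $f_L\equiv0$.

Lemma 3 and Theorem 1 keep their proofs if the output $y\times p$ and the term $f_L^2\Pi$ are both deleted. For regular planar motions with $h=0$, the resulting condition is still equivalent to (C0), by the proof of Proposition 1. A planar link that keeps moving can therefore be observed without the thrust or any model parameter.

*2) Need for initialization.* Suppose that a controller, from some internal state, holds the link at rest at $(d,f_L)$ with $f_L\ne0$. By (24), $(-d,-f_L)$ is a nominal twin. From that internal state the controller also holds the antipodal configuration forever.

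Thus no such controller converges from all pairs of robot and controller states, which is why Theorem 2 prescribes how the controller starts. The informal argument in [1, Sec. V-D], that a wrong choice of sign sets the link in motion, fails at this configuration.

*3) Applicability.* Theorem 1 and Theorem 3(a) apply to a cable as long as it stays extended. Theorem 2 concerns a link that can also push, since the start-up and the transfer do not enforce positive tension. Actuator limits and contact with the ground are not modeled, and the method has not been tested numerically or experimentally.

## VI. Conclusions

One $n\times n$ matrix, formed from the link velocity, the link force and the available prior information, decides what inertial sensors can achieve on a tethered robot. For regular motions, (C0) for a bar and (C1) for a cable are necessary and sufficient for uniform estimation with a linear perturbation gain. For references with nonvanishing thrust, (C2) is necessary and sufficient for the robust tracking bound (23), and unknown mass, inertia and length do not shrink this class. Keeping a cable taut during the start-up and the transfer remains open.
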